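# Bellman Complete Bases in Smooth Control: A Normal Form and a Converse to the Linear-Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding Bellman errors to a basis stops producing new features exactly when its span is closed under the Bellman optimality operator. We determine the form of such *Bellman complete* spans in smooth control problems with $n$ state variables, requiring closure only locally in states and weights. We assume nondegenerate interior greedy actions and a locally invertible closed loop. The system is either deterministic with a controllable linearization, or fully actuated with noise applied after the action. Under a unique continuation condition on the features, a complete span has dimension at most $(n+1)(n+2)/2$. If it contains local coordinates, it is spanned by affine functions and matrix fractions $x^\top C(y)^{-1}Nx$.

Our main result is a converse to linear-quadratic theory. A deterministic regulation problem of this kind, without redundant actions, has a smooth complete basis containing coordinates if and only if, near its goal, it is a linear-quadratic regulator up to a change of variables. For analytic problems and features with an irreducible linearization, the basis need not contain coordinates.

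## 1 Introduction

Automatic feature construction is well understood for a fixed policy. Bellman error basis functions (BEBFs) generate Krylov spaces, and in a finite Markov Decision Process (MDP) these end in an invariant subspace [Parr et al., 2008]. Comanici et al. [2015] placed this construction and bisimulation in one framework, basis refinement. They sought the bases that should play the same terminal role in controlled systems, and left open the adaptation of BEBFs to control. A BEBF scheme for control has nothing left to add exactly when its span is closed under the Bellman optimality operator. We ask which spans have this property. In a finite MDP the tabular basis always does, so we study continuous states, where existence itself is in question.

This property, *linear Bellman completeness*, is a standard assumption in reinforcement learning [Munos and Szepesvári, 2008, Zanette et al., 2020]. It permits efficient learning with few actions [Golowich and Moitra, 2024], with deterministic dynamics [Wu et al., 2024, Mhammedi et al., 2026], and with arbitrary finite action sets [arXiv:2612.08768]. Much less is known about which systems satisfy it. For partitions it amounts to bisimulation [Chen and Jiang, 2019]. In continuous control the standard example is the linear-quadratic regulator (LQR) [Kalman, 1960], which is complete on a convex set of weights [Wu et al., 2024].

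Under the regularity and controllability conditions of Section 3, we bound the number of features in a complete basis and give a normal form for it. We then show that the features determine the model: coordinates, together with one feature having a nondegenerate critical point, force linear dynamics and quadratic rewards (Section 4). In a regulation problem the optimal value function supplies this critical point, which gives the converse to Kalman's theorem (Section 5).

The closest earlier results that we know concern differential operators. A nonlinear first-order operator in one variable preserves no function space of dimension above three [Galaktionov and Svirshchevskii, 2007]. In filtering, functions in a finite-dimensional estimation algebra are quadratic, because they are closed under the Euclidean product of gradients [Ocone, 1980]. Our order-doubling argument is a local counterpart of Ocone's. Here the product and the coordinates are not given, and must be extracted from a discrete-time, possibly underactuated problem. Shang et al. [2026] study when a controlled system has an exact linear Koopman model. We assume no linear model of the actions.

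## 2 Background and notation

The state space $S\subseteq\mathbb R^n$ is open, the action set $\mathcal A\subset\mathbb R^m$ is compact, and $\gamma\in(0,1)$. Action $a$ in state $s$ earns $r(s,a)$ and leads to the post-decision state $g(s,a)\in S$. Both $r$ and $g$ are smooth ($C^\infty$). Noise is then applied through a Markov operator $P$, and the MDP is *deterministic* if $P$ is the identity. The Bellman optimality operator is

$$Tf(s)=\max_{a\in\mathcal A}Q_f(s,a),\qquad Q_f(s,a)=r(s,a)+\gamma\,(Pf)(g(s,a)).\tag{1}$$

Compactness of $\mathcal A$ serves only to keep the maximizer nearby when $f$ and $s$ are perturbed.

A *feature space* $F$ is a finite-dimensional space of continuous functions on $S$ that contains the constants, with $Ph$ continuous for each $h\in F$. Its elements are *features*. We say that $F$ *contains coordinates* at $s$ if the gradients of its features at $s$ span $\mathbb R^n$. A *quadratic* is a polynomial of degree at most two. A smooth function is *flat* at a point if its whole Taylor series vanishes there.

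We use one classical result on normal forms.

**Linearization theorem** [Sternberg, 1957]. If $Z$ is a smooth vector field with $Z(0)=0$ and $DZ(0)=I$, there are smooth coordinates $x$ centered at $0$ in which $Z=\sum_i x_i\partial_{x_i}$. If $Z$ is analytic, they can be taken analytic, by Poincaré's theorem [Arnold, 1988, Ch. 5].

## 3 Complete bases

Fix a feature space $F$ and a feature $f_0\in F$. Suppose $Q_{f_0}(s,\cdot)$ has a unique maximizer $a$, interior to $\mathcal A$. Suppose also that every $Ph$ is smooth near $g(s,a)$, and that $M=-\partial_a^2Q_{f_0}(s,a)$ is positive definite. By compactness and the implicit function theorem, the maximizer $a_f(s')$ is then unique and smooth for $(f,s')$ near $(f_0,s)$. Write

$$k_f(s')=g(s',a_f(s')),\qquad k=k_{f_0},\qquad K=Dk,\qquad B=\partial_ag,$$

where $B$ and $M$ are evaluated at the greedy action.

**Definition 3.1.** The state $s$ is **regular** for $f_0$ if these conditions hold and $K(s)$ is invertible.

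**Definition 3.2.** A **controllable greedy path** is a sequence $s_0,\dots,s_L$ in which $s_j$ is regular and $s_{j+1}=k(s_j)$ for $j<L$, and

$$\sum_{j<L}K(s_{L-1})\cdots K(s_{j+1})\,\operatorname{range}B(s_j)=\mathbb R^n .$$

If the MDP is not deterministic we require $L=1$, so that $B(s_0)$ has rank $n$.

**Definition 3.3.** $F$ is **complete** at $f_0$ along the path if there is a neighborhood of $\{s_0,\dots,s_{L-1}\}$ on which $Tf$ agrees with a feature, for all $f\in F$ near $f_0$. It is **faithful** if $Ph$ is flat at $s_1$ only for $h=0$.

Faithfulness holds in a deterministic MDP when $S$ is connected and the features are analytic. It also holds for additive nondegenerate Gaussian noise and features of at most exponential growth, because Gaussian convolution is then injective with analytic values. In Section 5 it will be derived.

The usual condition $TF\subseteq F$ gives completeness at every $f_0$. One may then take $f_0=0$, so that the path depends only on $g$ and $r$.

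Near a regular state, the envelope theorem and differentiation of $\partial_aQ_f=0$ give

$$T'(f)h=\gamma\,(Ph)\circ k_f,\tag{2}$$

$$T''(f_0)(h,h')=\gamma^2\,(\nabla Ph\circ k)^\top BM^{-1}B^\top(\nabla Ph'\circ k).\tag{3}$$

Equation (2) is the Krylov step for the greedy policy. Equation (3) has no counterpart in policy evaluation, and it is the source of the rigidity proved below.

### 3.1 Normal form results

In this subsection, $F$ is faithful and complete at $f_0$ along a controllable greedy path from $s_0$.

**Proposition 3.1.** *Near $s_0$ the features are smooth, they are exactly the functions $(Ph)\circ k$ with $h\in F$, and no nonzero feature is flat at $s_0$. There is a smooth positive definite matrix field $G$ near $s_0$ such that, for all $h,h'\in F$,*

$$\Gamma(h,h'):=\nabla h^\top G\,\nabla h'$$

*agrees with a feature near $s_0$.*

*Proof.* On a small neighborhood of $s_0$, the function $\gamma(Ph)\circ k$ is a pointwise limit of difference quotients of $T$. These lie in a finite-dimensional space of restricted features, so the limit does too.

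This defines a linear map from $F$ to $F$ modulo the features that vanish near $s_0$. It is injective, because $F$ is faithful and $k$ is a local diffeomorphism. Comparing dimensions shows that no nonzero feature vanishes near $s_0$ and that the map is onto. The first sentence follows.

Consequently $Tf$ determines a unique feature, which we again call $Tf$. It depends smoothly on $f$, since finitely many evaluations near $s_0$ are linear coordinates on $F$. Moreover $\Lambda=T'(f_0)$ is an invertible operator on $F$. Put

$$\Gamma_0(h,h')=T''(f_0)(\Lambda^{-1}h,\Lambda^{-1}h')\in F .$$

Near each $s_j$ with $j<L$, Equation (2) gives $\nabla h=\gamma K^\top(\nabla P\Lambda^{-1}h)\circ k$. By (3),

$$\Gamma_0(h,h')=\nabla h^\top G_0\nabla h',\qquad G_0=K^{-1}BM^{-1}B^\top K^{-\top}.$$

If $L=1$, take $G=G_0$.

Otherwise the MDP is deterministic, and $\Lambda^jh=\gamma^jh\circ k^j$ near $s_0$ for $j\le L$. Let $D_j$ be the Jacobian of $k^j$. Near $s_0$, the feature $\sum_{j<L}\Lambda^j\Gamma_0(\Lambda^{-j}h,\Lambda^{-j}h')$ equals $\nabla h^\top G\nabla h'$, where

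$$G=\sum_{j<L}\gamma^{-j}D_j^{-1}(G_0\circ k^j)D_j^{-\top}.$$

Each term is positive semidefinite, and at $s_0$ the $j$th has range $D_{j+1}^{-1}\operatorname{range}B(s_j)$. After multiplication by $D_L$, these are the subspaces in Definition 3.2. Hence $G(s_0)\succ0$. □

**Theorem 3.1.**

*(a) A feature is determined by its value, gradient and Hessian at $s_0$. In particular, $\dim F\le (n+1)(n+2)/2$.*

*(b) If some feature has a nondegenerate critical point at $s_0$, there are smooth coordinates near $s_0$ in which every feature is a quadratic.*

*Proof.* Choose affine coordinates with $s_0=0$ and $G(0)=I$.

(a) Every nonzero feature has a finite order of vanishing at $0$. Features of distinct orders are linearly independent, so there is a largest order $d$. Let $h$ attain it, with leading homogeneous term $h_d$. If $d\ge3$, the feature $\Gamma(h,h)$ has the nonzero leading term $|\nabla h_d|^2$, of degree $2d-2>d$. This is impossible, so $d\le2$.

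(b) We first construct a grading of $F$, without using the critical point. Let

$$F_2=\{h\in F: h(0)=0,\ \nabla h(0)=0\}.$$

By (a), the map $h\mapsto 2\nabla^2h(0)$ identifies $F_2$ with a space $J$ of symmetric matrices. It carries $\Gamma$ to the product $(NN'+N'N)/2$, so $J$ is closed under this product.

Let $N_*$ be the sum of the squares of a basis of $J$, and let $\Pi$ be the orthogonal projection onto its range. Then $\Pi$ is a polynomial in $N_*$ without constant term, so $\Pi\in J$. Also $\Pi N=N\Pi=N$ for all $N\in J$. The feature $e\in F_2$ corresponding to $\Pi$ therefore satisfies $\Gamma(e,h)=h$ for all $h\in F_2$.

Consider the vector field $Z=2G\nabla e=\Pi s+O(|s|^2)$. It acts on features by $Zh=2\Gamma(e,h)$, and

$$Zh=2h\ \text{ on }F_2,\qquad (Zh)(0)=0,\qquad \nabla(Zh)(0)=\Pi\nabla h(0).$$

Thus $Z^2-Z$ maps $F$ into $F_2$, and $Z(Z-1)(Z-2)=0$ on $F$. We obtain

$$F=\mathbb R1\oplus Y\oplus X\oplus F_2,\tag{4}$$

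where $Y$, $X$ and $F_2$ are the eigenspaces for $0$, $1$ and $2$ among the features vanishing at $0$.

If a feature has a nondegenerate critical point at $0$, then $J$ contains an invertible matrix and $\Pi=I$. The linearization theorem gives coordinates with $Z=\sum x_i\partial_{x_i}$. A smooth solution of $Zh=jh$ then satisfies $h(tx)=t^jh(x)$ for $0<t\le1$. Dividing by $t^j$ and letting $t\to0$ shows that $h$ is a homogeneous polynomial of degree $j$. Now apply (4). □

Part (a) limits every refinement strategy. Once a basis has more than $(n+1)(n+2)/2$ independent features, no enlargement of it is faithful and complete along a controllable greedy path. The next theorem describes complete bases when no critical point is available.

**Theorem 3.2.** *Suppose $F$ contains coordinates at $s_0$. Then some features $x=(x_1,\dots,x_\nu)$ and $y=(y_1,\dots,y_{n-\nu})$, with $0\le\nu\le n$, form coordinates near $s_0$ in which*

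$$F=\operatorname{span}\{1,x_i,y_j\}\ \oplus\ \{\,x^\top C(y)^{-1}Nx: N\in\mathcal J\,\}.\tag{5}$$

*Here $C(y)$ is positive definite and affine in $y$. The space $\mathcal J$ consists of constant $\nu\times\nu$ matrices with $C(y)^{-1}N$ symmetric. It contains $I$ and is closed under $(NN'+N'N)/2$.*

*Proof.* Take bases $x$ of $X$ and $y$ of $Y$ in (4). The gradient at $0$ is injective on $X\oplus Y$, and it is onto $\mathbb R^n$ by assumption. So $(x,y)$ are coordinates, and $Z=\sum x_i\partial_{x_i}$ in them. The scaling argument above shows that every $h\in F_2$ has the form $x^\top S_h(y)x$, with $S_h$ smooth and symmetric.

On the slice $x=0$, every feature is therefore affine in $y$, and its $x$-gradient is independent of $y$. Apply the first fact to the features $\Gamma(x_i,x_j)$. It shows that the positive definite matrix $C(y)=(\Gamma(x_i,x_j)(0,y))_{ij}$ is affine. Apply the second fact to the vector of features

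$$\Gamma(x,h)=2C(y)S_h(y)x+O(|x|^2).$$

It shows that $N_h=4C(y)S_h(y)$ is constant, which gives (5).

Since $\Gamma(x,e)=x/2$, we have $N_e=I$. Finally, $\Gamma(h,h')=4x^\top S_hCS_{h'}x+O(|x|^3)$ for $h,h'\in F_2$. Hence $N_{\Gamma(h,h')}=(N_hN_{h'}+N_{h'}N_h)/2$. □

### 3.2 Examples of complete bases

**Quadratic bases:** In an LQR with an inactive action constraint, the quadratics are complete. This is the case $\nu=n$ of (5), and it attains the bound of Theorem 3.1.

**Affine bases:** In the growth model of Brock and Mirman [1972], the action is next period's capital and $r(s,a)=\log(s^\alpha-a)$. For $\theta>0$ and an interior maximizer,

$$T(\theta\log s)=\alpha(1+\gamma\theta)\log s+\text{const}.$$

This is the case $\nu=0$. For $n=1$, these two examples exhaust the forms in (5).

**Matrix fractions:** In a fully actuated planar LQR with state $(\sigma,\rho)$, the span of $1,\sigma^2,\sigma\rho,\rho^2$ is complete. Near $(1,0)$, set $y=\sigma^2-1$ and $x=\sigma\rho$. The remaining feature is $x^2/(1+y)$, so $C$ can be nonconstant.

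**The role of the hypotheses:** If $g(s,a)=a$ and $r(s,a)=r_0(s)-|a|^2$, every feature space containing $r_0$ is complete. Here $K=0$. If an uncontrolled coordinate $w\mapsto w/2$ is appended to an LQR, any number of powers of $w$ can be added to the basis. So neither invertibility nor controllability can be dropped from Theorem 3.1.

## 4 Using the symplectic structure to recover the model

We now pass from the features to the dynamics and rewards. Let $s_0$ be regular for $f_0$, with greedy action $a_0$. Take any smooth charts $x$ centered at $s_0$ and $z$ centered at $s_1=k(s_0)$, and write $g$ and $r$ in them. Put

$$H(x,a,p)=r(x,a)+p\cdot g(x,a),\qquad p_0=\gamma\nabla Pf_0(0).$$

The following lemma constructs the usual Hamiltonian map of discrete-time optimal control.

**Lemma 4.1.** *The equations $g(x,a)=z$ and $\partial_aH(x,a,p)=0$ determine $(x,a)$ near $(0,a_0)$ as a smooth function of $(z,p)$ near $(0,p_0)$. With $q=\partial_xH$, the map $\Psi(z,p)=(x,q)$ is symplectic. For $f$ near $f_0$,*

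$$\Psi\big(k_f(x),\ \gamma\nabla Pf(k_f(x))\big)=\big(x,\nabla Tf(x)\big).\tag{6}$$

*Suppose $\Psi$ is affine and $B=\partial_ag(0,a_0)$ has rank $m$. Then there is a function $u(x,a)$ such that $(x,u)$ are coordinates near $(0,a_0)$, $g=Ax+Bu$ for a constant matrix $A$, and $r$ is a quadratic in $(x,u)$.*

*Proof.* Let $A=\partial_xg(0,a_0)$. A kernel vector $(\xi,\eta)$ of the Jacobian of the equations satisfies $A\xi+B\eta=0$ and $H_{ax}\xi+H_{aa}\eta=0$. The differential of $\partial_aQ_{f_0}$ on this vector is

$$H_{ax}\xi+H_{aa}\eta+\gamma B^\top\nabla^2(Pf_0)\,(A\xi+B\eta)=0 .$$

Hence $\eta=Da_{f_0}\xi$, and $K\xi=A\xi+B\eta=0$. So $\xi=0$ and $\eta=0$, and the implicit function theorem applies.

As functions of $(z,p)$, the solutions satisfy

$$dr=q\cdot dx-p\cdot dz.\tag{7}$$

Taking the exterior derivative shows that $\Psi$ is symplectic. The pair $(x,a_f(x))$ solves the equations for $z=k_f(x)$ and $p=\gamma\nabla Pf(z)$. Local uniqueness and the envelope theorem give (6).

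Now assume that $\Psi$ is affine and $B$ has rank $m$. By (7), $r$ is a quadratic in $(z,p)$. The map $(z,p)\mapsto(x,a)$ is a submersion, because a prescribed $(\xi,\eta)$ is obtained from $\delta z=A\xi+B\eta$ and any $\delta p$ with $B^\top\delta p=-H_{ax}\xi-H_{aa}\eta$.

Every nearby pair $(x,g(x,a))$ therefore lies in the image of the linear map $(z,p-p_0)\mapsto(x,z)$. By the chain rule, that image is $\{(\xi,A\xi+B\eta)\}$. Thus $g=Ax+Bu$ for a unique smooth $u$, and $\partial_au(0,a_0)=I$. The pair $(x,u)$ is a surjective linear function of $(z,p-p_0)$. Composing with a linear right inverse shows that $r$ is a quadratic in $(x,u)$. □

**Theorem 4.1.** *Let $F$ be faithful and complete at $f_0$ along a controllable greedy path from $s_0$, and let $B(s_0)$ have rank $m$. Suppose $F$ contains coordinates at $s_0$ and a feature with a nondegenerate critical point there. Then there are coordinates $x$ near $s_0$, $z$ near $s_1$, and $(x,u)$ near $(s_0,a_0)$ such that*

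$$z(g(s,a))=Ax+Bu,\qquad r\ \text{is a quadratic in }(x,u).$$

*The $x_i$ are features. Every $h\in F$ is a quadratic in $x$, and every $Ph$ is a quadratic in $z$. If the MDP is deterministic and $s_1=s_0$, one can take $z=x$.*

*Proof.* Here $\Pi=I$, so Theorem 3.2 applies with $\nu=n$ and constant $C$. After a linear change of $x$, the space $F$ consists of quadratics near $s_0$ and contains $1$, the $x_i$ and $|x|^2$. Put $z=x\circ k^{-1}$. By Proposition 3.1, $PF$ is the same space of polynomials in $z$ near $s_1$.

*Greedy closed loops are affine.* By (2), for $f$ near $f_0$, the components of $k_f$ and the function $|k_f|^2$ agree with features. They are therefore quadratics in $x$. The quartic part of $|k_f|^2$ is the squared norm of the quadratic part of $k_f$, so this part vanishes.

*The map $\Psi$ is affine along two transverse families of planes.* Let $\Xi=\gamma\nabla^2Pf_0$. For small $\alpha\in\mathbb R$ and $\lambda\in\mathbb R^n$, choose $f\in F$ such that, near $s_1$,

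$$\gamma Pf=\gamma Pf_0+\tfrac{\alpha}{2}|z|^2+\lambda\cdot z .$$

Both $k_f^{-1}$ and $\nabla Tf$ are affine. By (6), $\Psi$ is affine on the plane $p=p_0+\lambda+(\Xi+\alpha I)z$.

For fixed $\alpha$, these planes are parallel to $E_\alpha=\{(v,(\Xi+\alpha I)v):v\in\mathbb R^n\}$ and fill a neighborhood of $(0,p_0)$. Fix a small $\alpha\ne0$. Then $\mathbb R^{2n}=E_0\oplus E_\alpha$, and at every nearby point $D^2\Psi$ vanishes on $E_0\times E_0$ and on $E_\alpha\times E_\alpha$.

*The map $\Psi$ is affine.* Let $\omega$ be the symplectic form, and set

$$\tau(\xi,\eta,\zeta)=\omega\big(D^2\Psi(\xi,\eta),D\Psi\,\zeta\big).$$

This form is symmetric in its first two arguments. Differentiating $\omega(D\Psi\,\eta,D\Psi\,\zeta)=\omega(\eta,\zeta)$ shows that it is symmetric in its last two. It is therefore fully symmetric. Among any three vectors from $E_0\cup E_\alpha$, two lie in the same subspace, so $\tau=0$. Since $D\Psi$ is invertible, $D^2\Psi=0$, and Lemma 4.1 applies.

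Finally, suppose the MDP is deterministic and $s_1=s_0$. Then $x_i\circ k$ and $|x|^2\circ k$ are features, so $k$ is linear in the chart $x$. Hence $z$ is an invertible linear function of $x$. □

**Corollary 4.1.** *The two assumptions on the contents of $F$ in Theorem 4.1 hold automatically if $\dim F>1+n(n+1)/2$.*

*Proof.* Use the notation from the proof of Theorem 3.1. Let $j$ be the dimension of the space of gradients at $0$, so that $\dim F=1+j+\dim J$.

If $\Pi\ne I$, then $\dim J\le n(n-1)/2$, and $\dim F\le1+n(n+1)/2$.

The space of gradients is $J$-invariant, since $\nabla\Gamma(h,h')(0)=\nabla^2h(0)\nabla h'(0)$ for $h\in F_2$. So $J$ is block diagonal, and $\dim J\le n(n+1)/2-j(n-j)$. If $j<n$, this again gives $\dim F\le1+n(n+1)/2$. □

For analytic data, the local conclusion becomes global.

**Corollary 4.2.** *In Theorem 4.1, suppose the MDP is deterministic, $S$ is connected, and the features are analytic. Suppose $g$ and $r$ are analytic on $S$ times a connected neighborhood of $\mathcal A$, with $g$ taking values in $S$. Then $u$ extends analytically. On all of $S\times\mathcal A$, the function $x(g(s,a))$ is affine and $r(s,a)$ is a quadratic in $(x(s),u(s,a))$.*

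*Proof.* The polynomial expressions of the features in terms of $x$ extend to $S$ by analyticity. Near $s_1$, both $x$ and $|x|^2$ are quadratics in $z$, so $x$ is affine in $z$. This affine map is invertible, because the $z_i$ agree with features and are thus functions of $x$.

So $x(g(s,a))=b+A'x(s)+B'u$ near $(s_0,a_0)$, with $B'$ of rank $m$. A left inverse of $B'$ defines $u$ globally, and both identities extend by analyticity. □

The map $(s,a)\mapsto(x,u)$ thus carries the whole MDP into a linear-quadratic one and preserves rewards and transitions, as an MDP homomorphism does [Ravindran and Barto, 2002].

## 5 Regulation problems

**Definition 5.1.** A deterministic MDP with continuous optimal value $V^*=TV^*$ is a **regulation problem** with goal $s_0$ if:

1. $V^*$ is smooth near $s_0$ and has a nondegenerate maximum there;
2. $s_0$ is regular for $V^*$ and $k(s_0)=s_0$, with $K=K(s_0)$ of spectral radius less than one;
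3. the linearization $(A,B)$ of $g$ at $(s_0,a_0)$ is controllable, and $B$ has rank $m$.

It is **locally an LQR** if there are smooth coordinates $x(s)$ and $(x(s),u(s,a))$, centered at the goal, in which $x(g(s,a))$ is linear and $r$ is a quadratic.

It is **irreducible** if no proper space of symmetric matrices contains $\nabla^2V^*(s_0)$ and is closed under $N\mapsto K^\top NK$ and $N\mapsto NBM^{-1}B^\top N$.

For separable rewards with $R=-\partial_a^2r\succ0$, the first-order condition gives $(I-\gamma BR^{-1}B^\top\nabla^2V^*)K=A$. So $K$ is invertible whenever $A$ is, as in any sampled differential equation.

In this section, *complete* means that $F$ contains $V^*$, its features are smooth near the goal, and it is complete at $V^*$ along the constant path of length $n$. That path is controllable, because feedback preserves controllability. Faithfulness is not assumed.

**Theorem 5.1.** *Consider a regulation problem.*

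*(a) If $F$ is complete, there are smooth coordinates $x$ near the goal in which every feature is a quadratic. For every $f\in F$ near $V^*$ with $\nabla f(s_0)=0$, the Bellman update near the goal is exactly the Riccati update*

$$Tf(x)=\max_u\big[r_2(x,u)+\gamma f(Ax+Bu)\big].$$

*Here $Ax+Bu$ and $r_2$ are the first-order Taylor polynomial of $g$ and the second-order one of $r$, in the variables $x$ and $u=a-a_0$.*

*(b) A complete feature space containing coordinates at the goal exists if and only if the problem is locally an LQR.*

*(c) Suppose the problem is irreducible and $g,r$ are analytic near $(s_0,a_0)$. If it has any complete feature space that is analytic near the goal, it is locally an LQR.*

*Proof.* Take $s_0=0$ and a norm in which $|k(s)|\le\rho|s|$ near $0$, with $\rho<1$.

*Faithfulness.* Let $F$ be complete. Choose a small closed ball $\Omega$ on which every feature that vanishes near $0$ is zero. This is possible because $F$ is finite-dimensional. By (2), composition with $k$ maps $F|_\Omega$ into itself. It is injective, because $k$ is a local diffeomorphism. Hence, in the supremum norm on $\Omega$, $\|h\circ k^j\|\ge c^j\|h\|$ for some $c>0$.

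If $h$ is flat at $0$, the left side is $O(\rho^{dj})$ for every $d$, so $h=0$ on $\Omega$. Replace $F$ by a complement of its flat features that contains $1$ and $V^*$. This space is complete and faithful, and has the same restrictions to $\Omega$.

(a) Theorem 3.1(b) applies to the critical point of $V^*$ and gives the coordinates. The first-order condition and the envelope theorem at the goal give $\partial_ar=0$ and $\partial_sr=0$ there.

If $\nabla f(0)=0$, then $a_0$ remains the greedy action at $0$. The second-order Taylor polynomial of $Q_f$ is then $r_2+\gamma f(Ax+Bu)$, and that of $Tf$ is its maximum over $u$. Since $Tf$ is a quadratic, it equals this Taylor polynomial.

(b) Necessity is Theorem 4.1. For sufficiency, work in the LQR coordinates and let $\hat V$ be the second-order Taylor polynomial of $V^*$. Expanding $TV^*=V^*$ shows that $\hat V$ solves the Riccati equation, with closed loop $K$. Use the greedy action of each function in the equation of the other. On a small ball invariant under $k$ and $K$, this gives

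$$V^*-\hat V\le\gamma\,(V^*-\hat V)\circ k,\qquad \hat V-V^*\le\gamma\,(\hat V-V^*)\circ K .$$

Since $\gamma<1$, we get $V^*=\hat V$ on the ball. Let $F$ be spanned by $1$, $V^*$, and the quadratics multiplied by a cutoff equal to one near the goal. It is complete and contains coordinates.

(c) The field $Z$ is now analytic, so the coordinates in (a) can be taken analytic. For $h\in F_2$ with Hessian $N$, the features $\Lambda h$ and $\Lambda^{-1}T''(V^*)(h,h)$ lie in $F_2$. Their Hessians are nonzero multiples of $K^\top NK$ and $NBM^{-1}B^\top N$. By irreducibility, $F_2$ contains every quadratic form.

Let $f=V^*+h$ with $h\in F_2$ small, so that $k_f(0)=0$. By (2), the square of each component of $k_f$ is a quadratic. It therefore equals the square of that component's linear part, and analyticity makes $k_f$ linear.

Apply Lemma 4.1 with $z=x$. By (6), $\Psi$ is linear on each plane $p=\Xi z$, for all symmetric $\Xi$ near $\gamma\nabla^2V^*$. So $\Psi$ agrees with $D\Psi(0)$ on the union of these planes. This union has interior points arbitrarily close to $0$. Since $\Psi$ is analytic, it is linear, and Lemma 4.1 completes the proof. □

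The learning literature usually states completeness for state-action features. For regulation problems, that version is covered as well.

**Corollary 5.1.** *In a regulation problem, let $\mathcal Q$ be a finite-dimensional space of continuous functions on $S\times\mathcal A$ that are smooth near $(s_0,a_0)$. Suppose it contains $1$, $r$, $Q^*=Q_{V^*}$ and the state coordinates. If $r+\gamma(\max_aQ)\circ g\in\mathcal Q$ for all $Q\in\mathcal Q$ near $Q^*$, the problem is locally an LQR.*

*Proof.* Let $\tilde F$ be the span of the functions $\max_aQ$ for $Q$ near $Q^*$. They are smooth near the goal, and $\tilde F$ contains $1$, $V^*$ and the coordinates. Every $h\in\tilde F$ has $h\circ g\in\mathcal Q$. So the restriction of $\tilde F$ to the image of $g$, which is a neighborhood of the goal, is finite-dimensional.

Choose a finite-dimensional $F\subseteq\tilde F$ with the same restriction, containing $1$, $V^*$ and the coordinates. For small $h\in F$, we have $Q_{V^*+h}=Q^*+\gamma h\circ g\in\mathcal Q$, so $T(V^*+h)\in\tilde F$. Thus $F$ is complete, and Theorem 5.1(b) applies. □

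**The inverted pendulum:** Let $0<\delta<1$, $|a|\le1$, and

$$g(\theta,v,a)=\big(\theta+\delta v,\ v+\delta(\sin\theta+a)\big),\qquad r=-\theta^2-v^2-a^2 .$$

For $\gamma$ near one, this problem has no complete feature space that is analytic near the upright position.

Suppose it had one. Then $V^*$ is smooth near $0$, with $V^*(0)=0$ and $V^*\le-\theta^2-v^2$. Its quadratic part $-s^\top Ws$ is given by the positive definite solution of the discounted Riccati equation, whose closed loop is stable for $\gamma$ near one. So Definition 5.1 holds.

To check irreducibility, put $b_0=B$ and $b_1=KB$. Any space with the two closure properties is also closed under $N\mapsto Nb_1b_1^\top N$. It therefore contains $Wb_0b_0^\top W$ and $Wb_1b_1^\top W$. By polarization it contains $(b_0^\top Wb_1)\,W(b_0b_1^\top+b_1b_0^\top)W$. The first-order condition gives $\gamma b_0^\top Wb_1=2-\operatorname{tr}K>0$, so these three matrices span the symmetric matrices.

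By Theorem 5.1(c), the pendulum would be locally an LQR. Completing the square in $u$ shows that $a$ is a linear function of $(x,u)$. Hence $x(g(s,a))=A'x(s)+B'a$. Differentiating in $a$ shows that $\partial_vx$ is constant. Differentiating in $v$ then shows that $\partial_\theta x$ is constant. So $x$ is linear, and therefore $g$ is linear, which is false.

**Bases that merge states:** Some condition like those in (b) and (c) is needed. On a small ball in a Riemannian manifold with distance $d$, let the action be the next state and let $r=-d(s,s_0)^2-d(s,a)^2$. Optimal moves follow radial geodesics, so $\operatorname{span}\{1,d(\cdot,s_0)^2\}$ is complete. Its features are quadratics in normal coordinates, as (a) predicts. If the problem were locally an LQR, the metric $\tfrac12\partial_s\partial_ar|_{a=s}$ would be constant in the coordinates $x$. This fails whenever the manifold is curved at the goal.

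## 6 Discussion

For a fixed policy, a terminal basis only has to be invariant under a linear operator. In smooth control it must also be closed under a product of gradients. Controllability makes this product positive definite, which leaves room for at most $(n+1)(n+2)/2$ features. For regulation problems, under the conditions of Theorem 5.1(b) or (c), an exact BEBF scheme can terminate only if the problem is locally an LQR. The standard example of Bellman completeness in continuous control is thus the only one in this class.

The results have definite limits. They use smooth features and nondegenerate interior greedy actions, so they do not cover partitions or finite action sets. With noise they require full actuation, and underactuated systems with Gaussian noise remain open. The normal form (5) is a necessary condition, and we have not determined which pairs $(C,\mathcal J)$ occur. Finally, the theorems concern exact closure. The rate at which the Bellman error of a nonlinear regulator can decrease with the number of features is a separate, quantitative question.

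## References

V. I. Arnold. *Geometrical Methods in the Theory of Ordinary Differential Equations*. Springer, 2nd edition, 1988.

arXiv:2612.08768. Computationally Efficient Reinforcement Learning under Linear Bellman Completeness. Preprint, 2026.

W. A. Brock and L. J. Mirman. Optimal Economic Growth and Uncertainty: The Discounted Case. *Journal of Economic Theory*, 4:479–513, 1972.

J. Chen and N. Jiang. Information-Theoretic Considerations in Batch Reinforcement Learning. In *ICML*, 2019.

G. Comanici, D. Precup, and P. Panangaden. Basis Refinement Strategies for Linear Value Function Approximation in MDPs. In *NIPS*, 2015.

V. A. Galaktionov and S. R. Svirshchevskii. *Exact Solutions and Invariant Subspaces of Nonlinear Partial Differential Equations in Mechanics and Physics*. Chapman & Hall/CRC, 2007.

N. Golowich and A. Moitra. Linear Bellman Completeness Suffices for Efficient Online Reinforcement Learning with Few Actions. In *COLT*, 2024.

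R. E. Kalman. Contributions to the Theory of Optimal Control. *Boletín de la Sociedad Matemática Mexicana*, 5:102–119, 1960.

Z. Mhammedi, A. Rakhlin, and N. Okolo. End-to-End Efficient RL for Linear Bellman Complete MDPs with Deterministic Transitions. arXiv:2603.23461, 2026.

R. Munos and Cs. Szepesvári. Finite-Time Bounds for Fitted Value Iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.

D. Ocone. *Topics in Nonlinear Filtering Theory*. PhD thesis, MIT, 1980.

R. Parr, L. Li, G. Taylor, C. Painter-Wakefield, and M. L. Littman. An Analysis of Linear Models, Linear Value-Function Approximation, and Feature Selection for Reinforcement Learning. In *ICML*, 2008.

B. Ravindran and A. G. Barto. Model Minimization in Hierarchical Reinforcement Learning. In *SARA*, 2002.

X. Shang, M. Haseli, J. Cortés, and Y. Zheng. On the Existence of Koopman Linear Embeddings for Controlled Nonlinear Systems. arXiv:2602.14537, 2026.

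S. Sternberg. Local Contractions and a Theorem of Poincaré. *American Journal of Mathematics*, 79:809–824, 1957.

R. Wu, A. Sekhari, A. Krishnamurthy, and W. Sun. Computationally Efficient RL under Linear Bellman Completeness for Deterministic Dynamics. arXiv:2406.11810, 2024.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning Near Optimal Policies with Low Inherent Bellman Error. In *ICML*, 2020.
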